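\documentclass[12pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{fullpage,microtype,enumitem}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem*{theorem*}{Theorem (Informal)}
\newtheorem{theorem}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{prop}{Proposition}
\theoremstyle{definition}
\newtheorem{defn}{Definition}
\newtheorem{assumption}{Assumption}
\renewcommand{\theassumption}{\Alph{assumption}}
\newtheorem{game}{Game}

\newcommand{\ex}{\mathbb{E}}
\newcommand{\pr}{\mathbb{P}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\gh}{G_{\mathcal{H}}}
\newcommand{\rh}{R_{\mathcal{H}}}
\newcommand{\gz}{G_{\mathcal{Z}}}
\newcommand{\rz}{R_{\mathcal{Z}}}
\newcommand{\genbar}{\overline{\mathrm{gen}}}
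\newcommand{\regret}{\mathrm{regret}}
\newcommand{\dtv}{d_{\mathrm{TV}}}
\newcommand{\dkl}[2]{\mathrm{D}_{\mathrm{KL}}(#1\,\Vert\,#2)}
\newcommand{\inner}[2]{\langle #1,#2\rangle}

\title{Online-to-Batch Conversion for Dependent Data:\\ A Short Proof without Blocking}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent Chatterjee, Mukherjee and Sethi bound the generalization error of an arbitrary batch learner, trained on a mixing process, by the regret of a Wasserstein-stable online learner. We give a one-page proof that yields their bounds in expectation and with high probability together. We estimate the error conditionally on an arbitrary event, using a three-term identity and Pinsker's inequality. The sure event gives the first bound, and the failure event gives the second. The proof needs no blocking, no martingale concentration inequality and no exponential moments, and it uses fewer assumptions than the original. One coefficient in the original high-probability statement is incorrect in general. We give a counterexample, prove the corrected statement in full generality, and recover the printed one under the usual normalization of the loss.
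\end{abstract}

\section{Introduction}
A batch learner $A$ turns a training sample $S_n=(Z_1,\ldots,Z_n)$ into a random hypothesis. Its \emph{generalization error} is the amount by which the test loss of this hypothesis exceeds its average training loss. Building on the Online-to-Batch conversion of \cite{ccg}, Lugosi and Neu \cite{ln} wrote this error as the average regret of an auxiliary online learner minus that learner's average cost. For i.i.d.\ data the costs are martingale differences, so a regret bound is all one needs.

For dependent data, an online learner can exploit recent samples to predict the next one, and its costs are no longer centered. Chatterjee, Mukherjee and Sethi \cite{cms} showed that the conversion survives if the data are mixing and the online learner moves slowly in Wasserstein distance. Their argument, like the related ones in \cite{ad,acn}, relies on \emph{blocking}: the rounds are split into arithmetic progressions, each progression is treated as a martingale, and the resulting estimates are recombined. We show that all of this can be left out.

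\subsection{Main Results}
The main theorem of \cite{cms} has two parts, Theorems~1 and~2 of that paper.\footnote{All references to numbered statements of \cite{cms} are to its arXiv version.} We prove it in the following form. Theorems~\ref{th:exp} and~\ref{th:tail} give the constants.

\begin{theorem*}
Let $A$ be any batch learner, and take any online learner whose $t$th step has Wasserstein length at most $\kappa(t)$. Fix a lag $\tau\ge1$. Up to an additive $O\bigl(\frac{\tau}{n}(1+\sum_{t\le n}\kappa(t))\bigr)$, the generalization error of $A$ exceeds the average regret by at most $O(\beta(\tau+1))$ in expectation, and by at most
$O\bigl(\phi(\tau+1)+\sqrt{\tau\log(1/\delta)/n}\bigr)$ with probability at least $1-\delta$.
\end{theorem*}

Each term of our bounds is at most its counterpart in \cite{cms}, with one unavoidable exception. The square-root term in \cite{cms} is scaled by the variation of the loss over \emph{hypotheses}, whereas it has to be scaled by the variation over \emph{instances}. Proposition~\ref{prop:compare} shows that the printed bound can fail for this reason, and derives it verbatim when the loss is normalized as in \cite{ad}.

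\subsection{Overview of Proof Techniques}
A random variable cannot exceed $u$ with probability more than $\delta$ if its mean is at most $u$ conditionally on every event of probability more than $\delta$. It is therefore enough to estimate conditional means. Conditioning on an event $\cE$ multiplies the cost of round $t$ by the weight
\[
m_t=\pr(\cE\mid Z_1,\ldots,Z_t)/\pr(\cE).
\]
The online learner moves slowly by assumption. The key point is that \emph{the weights move slowly automatically}: their entropy can grow by only $\log(1/\pr(\cE))$ over the whole game, and by Pinsker's inequality each movement uses up some of this budget. We can thus replace both the learner and the weight by their values from before the last $\tau+1$ samples. After this replacement, the definition of mixing applies directly.

\subsection{Organization}
Section~\ref{sec:related} credits the ideas we use and compares our proof with the existing ones. Section~\ref{sec:prelims} fixes the setting. Section~\ref{sec:main} proves the main theorem and compares it with the printed statement. Section~\ref{sec:ewa} treats the Exponentially Weighted Averages (EWA) learner, and Section~\ref{sec:discussion} concludes.

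\section{Related Works}\label{sec:related}
Blocking entered learning theory through Yu \cite{yu}. The idea of testing a stable online iterate against a sample $\tau$ steps ahead is due to Duchi et al.\ \cite{dajj} and Agarwal and Duchi \cite{ad}. In \cite{cms} it is carried over to distributions on hypotheses and combined with the identity of \cite{ln}. We use the same identity, and our estimates of the terms $T_1$ and $T_3$ below are the stability and mixing estimates of this line of work.

Proving concentration by conditioning on an event and applying Pinsker's inequality is Marton's method \cite{marton}; see also \cite[Chapter~8]{blm}. Balsubramani \cite{bals} gives a recent account of martingale tail bounds in terms of the relative entropy of the conditioned law. Lemma~\ref{lem:weights} with lag one is the entropy bound on the variation of a martingale in Neyman \cite[Section~4.1]{neyman}, who credits Kwapie\'n with suggesting that form of the argument. Our proof of the lemma is the same argument with a longer lag. Our contribution is the decomposition \eqref{eq:split}, which lets this bound replace blocking and merges the two parts of the theorem.

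\subsection{Comparison with Existing Proofs}
The proof in \cite[Lemmas~8--11]{cms} shifts the costs of both the online learner and the comparator forward in time, and bounds the three boundary sums that this creates. It then splits the shifted costs into progressions, with one lemma for the mean and another for the tail. We never shift the comparator, so we have a single boundary sum and need no bound on the diameter of the hypothesis space.

The shortest alternative we know goes through Ab\'el\`es, Clerico and Neu \cite{acn} (see also \cite{acn2}). Their theorem concerns learners with delayed feedback. Applied to a lagged copy of a stable learner and combined with the stability estimate, it gives a tail bound of the same order as ours. In particular, the improvement from $\log(\tau/\delta)$ to $\log(1/\delta)$ is already in their work. That route shares the stability and mixing estimates with ours, but its concentration lemma is again proved by blocking. Written out, a blocking proof
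\begin{enumerate}[label=(\roman*),noitemsep]
\item partitions the rounds into progressions, each with its own filtration;
\item iterates the conditional Hoeffding lemma along each progression;
\item recombines the progressions by convexity or a union bound;
\item applies Markov's inequality to an exponential moment and optimizes its parameter.
\end{enumerate}
We replace these four steps by one telescoping sum. The work is not moved into a stronger cited result. Beyond the Jensen and Cauchy--Schwarz inequalities, the proof quotes only Pinsker's inequality, which is the dual form of Hoeffding's lemma for a single random variable.

\section{Notation and Preliminaries}\label{sec:prelims}
We write $\inner{P}{f}=\int f\,dP$. Logarithms are natural, $0\log0=0$, and losses and algorithms are measurable.

\subsection{Distances between Distributions}
Let $\dtv(P,Q)=\sup_B|P(B)-Q(B)|$, and let $\dkl{P}{Q}=\inner{P}{\log\frac{dP}{dQ}}$ if $P\ll Q$ and $+\infty$ otherwise. On a Polish metric space, the Wasserstein distance $W(P,Q)$ is the infimum, over couplings of $P$ and $Q$, of the expected distance between the two coordinates. It follows from the definitions that, for bounded $f$,
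\begin{align}
\inner{P-Q}{f}&\le a\,\dtv(P,Q)&&\text{if $f$ takes values in an interval of length $a$},\label{eq:tv}\\
\inner{P-Q}{f}&\le G\,W(P,Q)&&\text{if $f$ is $G$-Lipschitz}.\label{eq:w}
\end{align}

\begin{lem}[Pinsker's inequality {\cite[Theorem~4.19]{blm}}]\label{lem:pinsker}
For probability measures $P$ and $Q$ on a common space, $2\,\dtv(P,Q)^2\le\dkl{P}{Q}$.
\end{lem}

\subsection{Mixing Processes}
Let $Z_1,Z_2,\ldots$ be a process with values in an instance space $\cZ$, and let $\cD$ be a distribution on $\cZ$. Put $\cF_t=\sigma(Z_1,\ldots,Z_t)$, with $\cF_0$ trivial. As in \cite{cms}, $\cP^t_{[s]}$ denotes the conditional distribution of $Z_t$ given $\cF_s$.

\begin{defn}[Mixing coefficients]
For $k\ge1$, set\footnote{The index $s=0$ is included. The proof in \cite{cms} also uses it, in the first round.}
\[
\beta(k)=\sup_{s\ge0}2\,\ex\,\dtv\bigl(\cP^{s+k}_{[s]},\cD\bigr),\qquad
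\phi(k)=\sup_{\substack{s\ge0,\ B\in\cF_s\\ \pr(B)>0}}2\,\dtv\bigl(\pr(Z_{s+k}\in\cdot\mid B),\cD\bigr).
\]
\end{defn}

\subsection{Problem Setup}
The hypothesis space $\cH$ is a Polish metric space, and $\ell:\cH\times\cZ\to\mathbb{R}_+$ is the loss.

\begin{assumption}\label{as:loss}
The loss is $\gh$-Lipschitz in $h$, and $L:=\sup_{h,z,z'}|\ell(h,z)-\ell(h,z')|$ is finite.
\end{assumption}

This assumption is in force throughout. The setting of \cite{cms} is narrower: there $\cH$ and $\cZ$ have finite diameters $\rh$ and $\rz$, and the loss is also $\gz$-Lipschitz in $z$. In that setting,
\begin{equation}\label{eq:L}
L\le\gz\rz\le B_\ell:=\inf\ell+\gh\rh+\gz\rz .
\end{equation}
Let $P_{A(S_n)}$ be the conditional law of the output of $A$ given $S_n$. The generalization error is
\[
\genbar(A,S_n)=-\frac1n\sum_{t=1}^n\inner{P_{A(S_n)}}{c_t},\qquad\text{where}\quad c_t(h)=\ell(h,Z_t)-\inner{\cD}{\ell(h,\cdot)}.
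\]
By Assumption~\ref{as:loss}, $|c_t|\le L$ and $c_t$ is $2\gh$-Lipschitz. The next lemma restates mixing in terms of the loss.

\begin{lem}\label{lem:mix}
For $0\le s<t$, let $\varepsilon_{s,t}=\sup_h\inner{\cD-\cP^t_{[s]}}{\ell(h,\cdot)}$. Then $\ex\,\varepsilon_{s,t}\le\frac L2\beta(t-s)$, and $\varepsilon_{s,t}\le\frac L2\phi(t-s)$ almost surely.
\end{lem}
\begin{proof}
By continuity, the supremum may be taken over a countable dense set of $h$. The first claim follows from \eqref{eq:tv}. For fixed $h$, \eqref{eq:tv} also shows that the $\cF_s$-measurable variable under the supremum has mean at most $\frac L2\phi(t-s)$ given any non-null $B\in\cF_s$. Hence it obeys this bound almost surely.
\end{proof}

\subsection{The Online-to-Batch Framework}
\begin{game}[\cite{ln}]\label{game}
In round $t=1,\ldots,n$, the online learner plays an $\cF_{t-1}$-measurable distribution $P_t$ on $\cH$, pays $\inner{P_t}{c_t}$, and observes $Z_t$. Its regret against $A$ is
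\[
\regret=\sum_{t=1}^n\inner{P_t-P_{A(S_n)}}{c_t}.
\]
\end{game}

\begin{defn}[Wasserstein stability \cite{cms}]
Given numbers $\kappa(t)\ge0$, the online learner is \emph{$\kappa$-Wasserstein-stable} if $W(P_t,P_{t+1})\le\kappa(t)$ for all $t$.
\end{defn}
Unlike \cite{cms}, we do not require $\kappa$ to be non-increasing.

\section{Generalization Error Bounds for Mixing Processes}\label{sec:main}
Fix a batch learner $A$, a $\kappa$-Wasserstein-stable online learner for Game~\ref{game}, and an integer $\tau\ge0$. Put
\[
\Gamma=\frac{\tau}{n}\Bigl(2\gh\sum_{t=1}^n\kappa(t)+L\Bigr).
\]

\begin{theorem}[Bound in expectation]\label{th:exp}
\[
\ex\,\genbar(A,S_n)\le\frac{\ex\,\regret}{n}+\Gamma+\frac L2\,\beta(\tau+1).
\]
\end{theorem}

\begin{theorem}[Bound with high probability]\label{th:tail}
For every $\delta\in(0,1)$, with probability at least $1-\delta$,
\[
\genbar(A,S_n)\le\frac{\regret}{n}+\Gamma+L\sqrt{\frac{(\tau+1)\log(1/\delta)}{2n}}+\frac L2\,\phi(\tau+1).
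\]
\end{theorem}

We first show that the conditional probabilities of an event move slowly.

\begin{lem}\label{lem:weights}
Let $\cE$ be an event of probability $p>0$, and let $m_t=\pr(\cE\mid\cF_t)/p$. For every integer $d\ge1$,
\[
\sum_{t=d}^n\ex|m_t-m_{t-d}|\le\sqrt{2nd\log(1/p)}.
\]
\end{lem}
\begin{proof}
Let $I_t=\ex[m_t\log m_t]$. Since $\ex\,m_t=1$ and $m_t\le1/p$, we have $0\le I_t\le\log(1/p)$. For $s\le t$ we have $\ex[m_t\mid\cF_s]=m_s$, so $m_t=0$ almost surely on $\{m_s=0\}$, and $\ex[m_t\log m_s]=I_s$. Pinsker's inequality for the probability densities $m_t$ and $m_s$ therefore reads
\[
\bigl(\ex|m_t-m_s|\bigr)^2\le2\,\ex\Bigl[m_t\log\frac{m_t}{m_s}\Bigr]=2(I_t-I_s).
\]
The sum $\sum_{t=d}^n(I_t-I_{t-d})$ telescopes, leaving at most $d$ terms with a plus sign, so it is at most $d\log(1/p)$. The Cauchy--Schwarz inequality finishes the proof.
\end{proof}

\begin{proof}[Proof of Theorems~\ref{th:exp} and~\ref{th:tail}]
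By the definitions,
\[
Y:=\genbar(A,S_n)-\frac{\regret}{n}=-\frac1n\sum_{t=1}^n\inner{P_t}{c_t}.
\]
Take any $\cE$, with $p$ and $m_t$ as in Lemma~\ref{lem:weights}. Since $\inner{P_t}{c_t}$ is $\cF_t$-measurable,
\[
n\,\ex[Y\mid\cE]=\sum_{t=1}^n\ex\bigl[-m_t\inner{P_t}{c_t}\bigr].
\]
Each round $t\le\tau$ contributes at most $L$. For $t>\tau$, put $s=t-\tau-1$, so that $P_{t-\tau}$ is $\cF_s$-measurable, and write
\begin{equation}\label{eq:split}
-m_t\inner{P_t}{c_t}
=\underbrace{m_t\inner{P_{t-\tau}-P_t}{c_t}}_{T_1}
+\underbrace{(m_s-m_t)\inner{P_{t-\tau}}{c_t}}_{T_2}
+\underbrace{m_s\inner{P_{t-\tau}}{-c_t}}_{T_3}.
\end{equation}

\emph{The learner moves slowly.} Applying \eqref{eq:w} to each step from $P_{t-\tau}$ to $P_t$ gives $\ex\,T_1\le2\gh\sum_{j=t-\tau}^{t-1}\kappa(j)$. Each $j$ occurs for at most $\tau$ values of $t$.

\emph{The weights move slowly.} Let $a(h)$ be the average of the supremum and the infimum over $z$ of $\ell(h,z)-\inner{\cD}{\ell(h,\cdot)}$. Then $a$ is bounded and continuous, and $|c_t-a|\le L/2$. As $\inner{P_{t-\tau}}{a}$ is $\cF_s$-measurable and $\ex[m_s-m_t\mid\cF_s]=0$,
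\[
\ex\,T_2=\ex\bigl[(m_s-m_t)\inner{P_{t-\tau}}{c_t-a}\bigr]\le\tfrac L2\,\ex|m_t-m_s|.
\]

\emph{The data mix.} Given $\cF_s$, both $m_s$ and $P_{t-\tau}$ are fixed and $Z_t$ has law $\cP^t_{[s]}$. Hence $\ex\,T_3\le\ex[m_s\varepsilon_{s,t}]$.

Summing over $t$ and using Lemma~\ref{lem:weights} with $d=\tau+1$, we obtain
\begin{equation}\label{eq:master}
\ex[Y\mid\cE]\le\Gamma+L\sqrt{\frac{(\tau+1)\log(1/p)}{2n}}+\frac1n\sum_{s=0}^{n-\tau-1}\ex[m_s\,\varepsilon_{s,s+\tau+1}].
\end{equation}

For Theorem~\ref{th:exp}, let $\cE$ be the sure event. Then $p=1$ and $m_s=1$, and by Lemma~\ref{lem:mix} the last term of \eqref{eq:master} is at most $\frac L2\beta(\tau+1)$.

For Theorem~\ref{th:tail}, write the claimed inequality as $Y\le u$, and let $\cE=\{Y>u\}$. Suppose that $p>\delta$. By Lemma~\ref{lem:mix} and $\ex\,m_s=1$, the last term of \eqref{eq:master} is at most $\frac L2\phi(\tau+1)$. So \eqref{eq:master} gives $\ex[Y\mid Y>u]\le u$, which is impossible.
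\end{proof}

\subsection{Comparison with the Printed Statement}
The proof is now complete, and this subsection only compares constants. For $\tau\ge1$, Theorems~1 and~2 of \cite{cms} assert, respectively, that
\begin{align}
\ex\,\genbar(A,S_n)&\le\frac{\ex\,\regret}{n}+\Gamma'+B_\ell\,\beta(\tau+1),\label{eq:cms1}\\
\genbar(A,S_n)&\le\frac{\regret}{n}+\Gamma'+2C\sqrt{\frac{2\tau\log(\tau/\delta)}{n}}+B_\ell\,\phi(\tau+1),\label{eq:cms2}
\end{align}
where \eqref{eq:cms2} is understood to hold with probability at least $1-\delta$, and
\[
\Gamma'=\frac{2\tau\gh}{n}\Bigl(\sum_{t=1}^n\kappa(t)+2\rh\Bigr)+\frac{\tau\gz\rz}{n},\qquad C=\gh\rh .
\]

\begin{prop}\label{prop:compare}
In the setting of \cite{cms}:
\begin{enumerate}[label=(\alph*),noitemsep]
\item Inequality \eqref{eq:cms1} holds as printed.
\item Inequality \eqref{eq:cms2} holds with any $C\ge L/(2\sqrt2)$. In particular, it always holds with $C=\gz\rz$. It holds as printed whenever $L\le2\sqrt2\,\gh\rh$, which includes the normalization $\ell\in[0,\gh\rh]$ of \cite{ad}.
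\item For any fixed hypothesis $h_0$, viewed as a constant learner, \eqref{eq:cms2} holds with the printed $C$ if its left side is replaced by $\genbar(A,S_n)-\genbar(h_0,S_n)$.
\item As printed, \eqref{eq:cms2} is false in general, even for i.i.d.\ data.
\end{enumerate}
\end{prop}
\begin{proof}
By \eqref{eq:L}, $\Gamma\le\Gamma'$ and $L/2\le B_\ell$. Since $\tau+1\le2\tau$, the square-root term of Theorem~\ref{th:tail} is at most $L\sqrt{\tau\log(\tau/\delta)/n}$. This proves (a) and (b).

For (c), apply Theorem~\ref{th:tail} to the loss $\ell(h,z)-\ell(h_0,z)+\gh\rh$. The regret and $\gh$ are unchanged, and the new value of $L$ is at most $2\gh\rh$. So each term is again at most its counterpart in \eqref{eq:cms2}.

For (d), let $\cH=\cZ=\{0,1\}$ with the usual distance, and let $\ell(h,z)=z+h/100$. Let the $Z_t$ be independent fair bits, let $\cD$ be uniform, and let the online learner be constant. Then $\kappa=0$ and $\phi=0$, and the regret is zero because $c_t=Z_t-\frac12$ does not depend on $h$. For $\tau=1$ and $\delta=1/10$, the right side of \eqref{eq:cms2} equals $1.04/n+0.02\sqrt{2\log(10)/n}$, which is below $0.05/\sqrt n$ for large $n$. But $\genbar(A,S_n)=\frac12-\frac1n\sum_tZ_t$. By the central limit theorem, this exceeds $0.05/\sqrt n$ with probability tending to $\pr(N(0,1)>0.1)>0.4>\delta$.
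\end{proof}

\section{Application: Generalization Error Bounds via EWA}\label{sec:ewa}
For completeness, we also derive the application given in \cite[Theorems~3 and~4]{cms}. The EWA learner starts from a fixed prior $P_1$ and, for a fixed rate $\eta>0$, updates by
\begin{equation}\label{eq:ewa}
\log\frac{dP_{t+1}}{dP_t}=-\eta c_t-\log\inner{P_t}{e^{-\eta c_t}}.
\end{equation}
In this section $\cH$ has finite diameter $\rh$, and $v_t=\dtv(P_t,P_{t+1})$. The stability and regret computations below are the standard ones for mirror descent; see, for example, \cite{orabona}.

\begin{theorem}\label{th:stable}
EWA is Wasserstein-stable with $\kappa(t)=\eta\gh\rh^2/2$.
\end{theorem}
\begin{proof}
The values of $c_t$ lie in an interval of length $2\gh\rh$. By Lemma~\ref{lem:pinsker}, \eqref{eq:ewa} and \eqref{eq:tv},
\[
4v_t^2\le\dkl{P_t}{P_{t+1}}+\dkl{P_{t+1}}{P_t}=\eta\inner{P_t-P_{t+1}}{c_t}\le2\eta\gh\rh v_t .
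\]
So $v_t\le\eta\gh\rh/2$. A maximal coupling gives $W(P_t,P_{t+1})\le\rh v_t$.
\end{proof}

\begin{theorem}\label{th:ewa}
Suppose that $\phi(k)\le K\exp(-k^r)$ for all $k\ge1$, where $r\ge1$. For $n>1$ and $\delta\in(0,1)$, with probability at least $1-\delta$,
\begin{align*}
\genbar(A,S_n)\le{}&\frac{\dkl{P_{A(S_n)}}{P_1}}{n\eta}+\eta\Bigl(\frac{L^2}{2}+\gh^2\rh^2\log n\Bigr)\\
&+\frac{L(2\log n+K)}{2n}+L\sqrt{\frac{\lceil\log n\rceil\log(1/\delta)}{2n}}.
\end{align*}
\end{theorem}
\begin{proof}
Let $Q=P_{A(S_n)}$. We may assume that $\dkl{Q}{P_1}<\infty$. Integrating \eqref{eq:ewa} against $Q-P_{t+1}$ and rearranging gives
\[
\eta\inner{P_t-Q}{c_t}=\dkl{Q}{P_t}-\dkl{Q}{P_{t+1}}+\bigl[\eta\inner{P_t-P_{t+1}}{c_t}-\dkl{P_{t+1}}{P_t}\bigr].
\]
By \eqref{eq:tv} and Lemma~\ref{lem:pinsker}, the bracket is at most $2\eta Lv_t-2v_t^2\le\eta^2L^2/2$. Summing over $t$ yields $\regret\le\dkl{Q}{P_1}/\eta+n\eta L^2/2$. Now apply Theorems~\ref{th:tail} and~\ref{th:stable} with $\tau=\lceil\log n\rceil-1$, for which $\tau\le\log n$ and $\phi(\tau+1)\le K/n$.
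\end{proof}

The choice $\eta=1/\sqrt n$ gives the rate announced in \cite{cms}, namely
\[
O\biggl(\frac{\dkl{P_{A(S_n)}}{P_1}+\log n+\sqrt{\log n\,\log(1/\delta)}}{\sqrt n}\biggr).
\]

\section{Discussion and Future Work}\label{sec:discussion}
Both parts of the main theorem of \cite{cms} come from the single inequality \eqref{eq:master}, and the shorter argument loses nothing in the deviation term. To see this, repeat each fair bit $\tau+1$ times in the example of Proposition~\ref{prop:compare}(d). Then $L=1$, $\phi(\tau+1)=0$ and $\Gamma=\tau/n$, while $2\sqrt{n/(\tau+1)}\,\genbar(A,S_n)$ converges in law to $N(0,1)$. The upper $\delta$-quantile of $N(0,1)$ is asymptotic to $\sqrt{2\log(1/\delta)}$ as $\delta\to0$. Hence the square-root term of Theorem~\ref{th:tail} cannot be multiplied by any absolute constant smaller than one.

The telescoping in Lemma~\ref{lem:weights} uses the linear order of time. We do not know whether a similar argument can replace the partition into independent sets used for graph-mixing data in \cite{acn2}.

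\begin{thebibliography}{99}
\bibitem{ccg} N.~Cesa-Bianchi, A.~Conconi and C.~Gentile. On the generalization ability of on-line learning algorithms. \emph{IEEE Transactions on Information Theory}, 50(9):2050--2057, 2004.

\bibitem{ln} G.~Lugosi and G.~Neu. Online-to-PAC conversions: Generalization bounds via regret analysis. arXiv:2305.19674, 2023.

\bibitem{cms} S.~Chatterjee, M.~Mukherjee and A.~Sethi. Generalization bounds for dependent data using online-to-batch conversion. In \emph{AISTATS}, PMLR 258:2152--2160, 2025. arXiv:2405.13666.

\bibitem{ad} A.~Agarwal and J.~C. Duchi. The generalization ability of online algorithms for dependent data. \emph{IEEE Transactions on Information Theory}, 59(1):573--587, 2013. arXiv:1110.2529.

\bibitem{acn} B.~Ab\'el\`es, E.~Clerico and G.~Neu. Generalization bounds for mixing processes via delayed online-to-PAC conversions. In \emph{ALT}, PMLR 272:23--40, 2025. arXiv:2406.12600.

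\bibitem{yu} B.~Yu. Rates of convergence for empirical processes of stationary mixing sequences. \emph{Annals of Probability}, 22(1):94--116, 1994.

\bibitem{dajj} J.~C. Duchi, A.~Agarwal, M.~Johansson and M.~I. Jordan. Ergodic mirror descent. \emph{SIAM Journal on Optimization}, 22(4):1549--1578, 2012.

\bibitem{marton} K.~Marton. A simple proof of the blowing-up lemma. \emph{IEEE Transactions on Information Theory}, 32(3):445--446, 1986.

\bibitem{blm} S.~Boucheron, G.~Lugosi and P.~Massart. \emph{Concentration Inequalities: A Nonasymptotic Theory of Independence}. Oxford University Press, 2013.

\bibitem{bals} A.~Balsubramani. Information on trajectories: martingales and random times. arXiv:2608.20337, 2026.

\bibitem{neyman} A.~Neyman. The maximal variation of martingales of probabilities and repeated games with incomplete information. \emph{Journal of Theoretical Probability}, 26:557--567, 2013. arXiv:1208.3164.

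\bibitem{acn2} B.~Ab\'el\`es, E.~Clerico and G.~Neu. Online-to-PAC generalization bounds under graph-mixing dependencies. In \emph{AISTATS}, PMLR 258:3376--3384, 2025. arXiv:2410.08977.

\bibitem{orabona} F.~Orabona. A modern introduction to online learning. arXiv:1912.13213, 2019.
\end{thebibliography}
\end{document}
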